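# Sharp Rate Analysis of Online Proximal Gradient under Local Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Qu, Xu and Ong (2016) proved that Online Proximal Gradient (OPG) has error $O(\ln T/T)$ with high probability when the expected loss is locally strongly convex. The optimal order in such problems is known to be $1/T$. We give a sharp form of this rate, including its constant and its dependence on the confidence level. Suppose that the objective has quadratic growth with parameter $\beta$, the stochastic subgradients have norm at most $L$, and their noise is $\sigma$-sub-Gaussian in each direction. With explicit step sizes, the last iterate of OPG has error at most

$$\frac{4L^2}{\beta T}\,\chi\!\left(\frac{\sigma^2\ln(1/\delta)}{L^2}\right)$$

with probability at least $1-\delta$, where $\chi(y)$ is the root $x\ge1$ of $x-1-\ln x=y$. We also prove a matching lower bound: no randomized first-order method satisfies such a guarantee with a function that is smaller than $\chi$ at even one point. In particular, the minimax expected error is $(4+o(1))L^2/(\beta T)$.

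## 1. Introduction

OPG (Duchi et al., 2010) minimizes an expected loss plus a regularizer, using one sample and one proximal step per iteration. Its classical fast rate requires a strongly convex loss or regularizer, which excludes Lasso and logistic regression. Qu, Xu and Ong (2016, Theorem 1) showed that it suffices for the *expected* loss to be strongly convex *at the optimum*. For losses bounded by $B$ and step sizes $2/(\beta t)$, they bound the error of the average iterate by

$$O\!\left(\frac{L^2\ln T}{\beta T}+\Big(\frac{L^2}{\beta}+B\Big)\frac{\ln(1/\delta)}{T}\right)$$

with probability $1-4\delta\ln T$.

This paper asks for the best guarantee that any first-order method can give under this condition. We show that OPG provides it. We keep the steps $2/(\beta t)$ for the first half of the run, change them in the second half, and return the last iterate. With probability at least $1-\delta$, its error is at most

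$$\frac{4L^2}{\beta T}\,\chi\!\left(\frac{\sigma^2\ln(1/\delta)}{L^2}\right)\le\frac{4}{\beta T}\Big(L^2+L\sigma\sqrt{2\ln(1/\delta)}+\sigma^2\ln(1/\delta)\Big).\tag{1}$$

The bound has no remainder term and does not depend on the regularizer, the size of the domain, or $B$. The choice $\sigma=L$ is always valid, so it applies to every problem covered by Qu et al. Our lower bound shows that the constant $4$ and the whole curve $\chi$ are optimal. To our knowledge, both the bound and its optimality are new.

We close this section with the related work. Rates of order $1/T$ were obtained by restarting (Hazan & Kale, 2014) and by suffix averaging (Rakhlin et al., 2012). The latter paper also shows that uniform averaging cannot avoid the logarithm. Xu et al. (2017) and Grimmer (2019) give further results under growth conditions. For strongly convex objectives, the order $\ln(1/\delta)/T$ is reached by a suffix average (Harvey et al., 2019) and by the last iterate (Jain et al., 2021). Liu and Zhou (2024) treat the last iterate in composite problems. These results identify the rate at best up to a constant. Their high-probability bounds also multiply $\ln(1/\delta)$ by a bound on the squared *norm* of the gradient or noise, which for isotropic noise in dimension $d$ is of order at least $d\sigma^2$.

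The closest sharp results concern Lipschitz convex functions without growth, where the rate is $1/\sqrt T$. Zamani and Glineur (2025) show that linearly decaying steps make the last iterate exactly optimal, and we use their moving comparator. Gösgens and van Parys (2025) study adversarial gradient errors of bounded total energy. The equation defining $\chi$ and the shape of the second half of our schedule already appear in their work. Van Parys (2026) finds the optimal failure exponent under sub-Gaussian noise, using an exponential supermartingale, a gradient-masking change of measure, and a small-noise limit. We use all three ideas. Weighted supermartingales of this kind also appear in Liu et al. (2023). Our hard instance builds on the chain construction of Nemirovski and Yudin (1983), with a random rotation as in Woodworth and Srebro (2016).

Two ingredients are new here. The first is a potential that handles growth and the proximal step with no loss in the constant. The second is a hard function that grows quadratically in every direction while hiding its minimizer from every method.

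## 2. Problem setup and notations

We consider

$$\min_{w\in\Omega}\ G(w):=F(w)+r(w),\qquad F(w)=E_zf(w,z).\tag{2}$$

Let $G^*$ be the optimal value, $W^*$ the set of minimizers, and $\pi$ the projection onto $W^*$. All norms are Euclidean. At step $t$ a method chooses $w_t\in\Omega$ and observes $g_t=g(w_t,z_t)$, where the $z_t$ are i.i.d. The main example is a subgradient $g(w,z)=f'(w,z)$ of a convex loss. We write $F'(w)=E_zg(w,z)$ and $\xi_t=g_t-F'(w_t)$.

**Assumption 1.**

- The set $\Omega\subseteq\mathbb R^d$ is closed and convex. The functions $F,r:\Omega\to\mathbb R$ are convex and lower semicontinuous, and both $G$ and $r$ attain their minimum.
- For all $w\in\Omega$, $F'(w)$ is a subgradient of $F$ at $w$, $\|g(w,z)\|\le L$, and
$$E_z\exp\langle h,g(w,z)-F'(w)\rangle\le\exp(\sigma^2\|h\|^2/2)\quad\text{for all }h\in\mathbb R^d.\tag{3}$$
- For all $w\in\Omega$, $G(w)-G^*\ge\frac\beta2\|w-\pi(w)\|^2$.

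We make two remarks on this assumption.

1. Condition (3) holds with $\sigma=L$ by Hoeffding's lemma, so it adds no restriction. It lets the bound benefit from noise that is small or spread over many directions.
2. The local strong convexity of Qu et al. implies the third condition with $W^*=\{w^*\}$, and this is the consequence their proof uses. We do not need a unique minimizer, a bounded loss, or a compact domain.

## 3. Online Proximal Gradient

OPG starts at a minimizer $w_1$ of $r$ on $\Omega$ and iterates

$$\hat w_{t+1}=w_t-\eta_tg_t,\qquad w_{t+1}=\arg\min_{w\in\Omega}\ \tfrac12\|w-\hat w_{t+1}\|^2+\eta_tr(w).\tag{4}$$

We take $T=2K$ even. For an odd budget, discard one sample. Given $q\in[0,1)$, define

$$B_t=\beta K\big(K+1-q|t-K-1|\big),\qquad 0\le t\le T+1,$$

and use the step sizes

$$\eta_t=\frac{2}{\beta t}\quad(t\le K+1),\qquad\qquad\eta_t=\frac{2(T+1-t)}{B_t}\quad(t\ge K+1).\tag{5}$$

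The two formulas agree at $t=K+1$. For $q=0$ the second half decays linearly. A larger $q$ delays the decay, which suits a higher confidence level.

### 3.1. Stochastic convergence result of OPG

**Theorem 1.** *Under Assumption 1, run (4) with the steps (5), and let $\delta\in(0,1)$.*

*(a) For every $q\in(0,1)$, with probability at least $1-\delta$,*

$$G(w_{T+1})-G^*\le\frac{4}{q\beta T}\Big(L^2\ln\frac1{1-q}+\sigma^2\ln\frac1\delta\Big).\tag{6}$$

*(b) Let $y=\sigma^2\ln(1/\delta)/L^2$ and $q=1-1/\chi(y)$. With probability at least $1-\delta$,*

$$G(w_{T+1})-G^*\le\frac{4L^2}{\beta T}\chi(y)\le\frac{4L^2}{\beta T}\big(1+\sqrt{2y}+y\big).$$

*(c) For $q=0$, we have $E[G(w_{T+1})]-G^*\le4L^2/(\beta T)$.*

A fixed $q$ requires no knowledge of $L$, $\sigma$ or $\delta$. For example, $q=1/2$ gives the bound $(6L^2+8\sigma^2\ln(1/\delta))/(\beta T)$ for every $\delta$.

### 3.2. Roadmap of the proof

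We build one potential for the whole run. In the first half it measures the distance to $W^*$. In the second half it follows a comparator that moves from $W^*$ to the last iterate. Lemma 1 shows that each step leaves a negative quadratic term, and Lemma 2 uses that term to cancel the noise.

Put $\omega=\beta Kq$. Then $B_t-B_{t-1}$ equals $\omega$ for $t\le K+1$ and $-\omega$ for $t\ge K+2$. For the analysis only, draw one more sample $z_{T+1}$.

Let $p_1=0$ and $p_t=(\hat w_t-w_t)/\eta_{t-1}$ for $2\le t\le T+1$. By the choice of $w_1$ and optimality in (4), $r(u)\ge r(w_t)+\langle p_t,u-w_t\rangle$ for all $u\in\Omega$. Hence

$$\langle F'(w_t)+p_t,\,w_t-u\rangle\ge G(w_t)-G(u)\qquad\text{for all }u\in\Omega.\tag{7}$$

**Lemma 1.** *There are scalars $V_t$ and vectors $v_t$, determined by $z_1,\dots,z_{t-1}$, such that $V_1=0$, $V_{T+2}\ge G(w_{T+1})-G^*$, and for $1\le t\le T+1$,*

$$V_{t+1}\le V_t+\frac{L^2}{B_t}-\frac{2\langle\xi_t,v_t\rangle}{B_t}-\frac{\omega\|v_t\|^2}{B_t^2}.\tag{8}$$

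*Proof.* Write $\rho_t=B_{t-1}/B_t>0$. In both halves we use the inequality

$$2S\|v\|\le S^2/\rho_t+\rho_t\|v\|^2.\tag{9}$$

*First half: $1\le t\le K+1$.* Set $S_1=V_1=0$ and

$$v_t=\frac{w_t-\pi(w_t)}{\eta_t},\qquad S_{t+1}=\frac{\|\hat w_{t+1}-\pi(\hat w_{t+1})\|}{\eta_t},\qquad V_{t+1}=\frac{S_{t+1}^2}{B_t}.$$

Since $\pi(w_t)\in W^*$, we have $S_{t+1}\le\|v_t-g_t\|$.

For $t\ge2$, the projection inequality $\langle\pi(\hat w_t)-\pi(w_t),v_t\rangle\le0$ gives

$$\langle\hat w_t-w_t,v_t\rangle\le\|\hat w_t-\pi(\hat w_t)\|\,\|v_t\|-\eta_t\|v_t\|^2.$$

Dividing by $\eta_{t-1}$ yields

$$\langle p_t,v_t\rangle\le S_t\|v_t\|-(1-1/t)\|v_t\|^2,$$

which also holds for $t=1$. By (7) with $u=\pi(w_t)$ and the growth condition,

$$\langle F'(w_t)+p_t,v_t\rangle\ge\tfrac12\beta\eta_t\|v_t\|^2=\|v_t\|^2/t.$$

Subtracting gives $\langle F'(w_t),v_t\rangle\ge\|v_t\|^2-S_t\|v_t\|$. We expand $\|v_t-g_t\|^2$ and apply (9):

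$$\begin{aligned}S_{t+1}^2&\le-\|v_t\|^2+2S_t\|v_t\|+L^2-2\langle\xi_t,v_t\rangle\\&\le S_t^2/\rho_t-(1-\rho_t)\|v_t\|^2+L^2-2\langle\xi_t,v_t\rangle.\end{aligned}$$

Here $1-\rho_t=\omega/B_t$, so dividing by $B_t$ proves (8).

*Second half: $K+2\le t\le T+1$.* Let $k=T+2-t$, so that $\eta_{t-1}=2k/B_{t-1}$ and $\eta_t=2(k-1)/B_t$. Start from $u_{K+1}=\pi(\hat w_{K+2})$ and set

$$u_t=\Big(1-\frac1k\Big)u_{t-1}+\frac{w_t}{k},\qquad v_t=\frac{B_t}{2k}(w_t-u_{t-1}),$$

$$S_{t+1}=\|v_t-g_t\|,\qquad V_{t+1}=\frac{S_{t+1}^2}{B_t}+G(u_t)-G^*.$$

The last formula also holds at $t=K+1$, because $G(u_{K+1})=G^*$.

For $K+2\le t\le T$ we have $\hat w_{t+1}-u_t=\eta_t(v_t-g_t)$. Together with the choice of $u_{K+1}$, this shows that $S_t=\|\hat w_t-u_{t-1}\|/\eta_{t-1}$ throughout the second half. Since $p_t=(\hat w_t-u_{t-1})/\eta_{t-1}-\rho_tv_t$, it follows that

$$\langle p_t,v_t\rangle\le S_t\|v_t\|-\rho_t\|v_t\|^2.$$

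By (7) and the convexity of $G$,

$$2\langle F'(w_t)+p_t,v_t\rangle\ge\frac{B_t}{k}\big(G(w_t)-G(u_{t-1})\big)\ge B_t\big(G(u_t)-G(u_{t-1})\big).$$

Expanding $\|v_t-g_t\|^2$ and applying (9), we get

$$\begin{aligned}S_{t+1}^2+B_t\big(G(u_t)-G(u_{t-1})\big)&\le(1-2\rho_t)\|v_t\|^2+2S_t\|v_t\|+L^2-2\langle\xi_t,v_t\rangle\\&\le S_t^2/\rho_t-(\rho_t-1)\|v_t\|^2+L^2-2\langle\xi_t,v_t\rangle.\end{aligned}$$

Now $\rho_t-1=\omega/B_t$, and dividing by $B_t$ proves (8). Finally, $k=1$ at $t=T+1$. Thus $u_{T+1}=w_{T+1}$ and $V_{T+2}\ge G(w_{T+1})-G^*$. □

The last term of (8) is exactly what is needed to absorb the noise.

**Lemma 2.** *Let $q,\sigma>0$ and $\lambda=\omega/(2\sigma^2)$. Then*

$$E\exp\big(\lambda(G(w_{T+1})-G^*)\big)\le\exp\Big(\lambda L^2\sum_{t=1}^{T+1}\frac1{B_t}\Big).$$

*Proof.* Let $E_{t-1}$ denote expectation given $z_1,\dots,z_{t-1}$. By (3),

$$E_{t-1}\exp\Big(-\frac{2\lambda\langle\xi_t,v_t\rangle}{B_t}\Big)\le\exp\Big(\frac{2\lambda^2\sigma^2\|v_t\|^2}{B_t^2}\Big)=\exp\Big(\frac{\lambda\omega\|v_t\|^2}{B_t^2}\Big).$$

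So (8) gives $E_{t-1}e^{\lambda V_{t+1}}\le e^{\lambda V_t+\lambda L^2/B_t}$. Iterating from $V_1=0$ proves the claim. □

*Proof of Theorem 1.* Comparison with an integral gives

$$\sum_{t=1}^{T+1}\frac1{B_t}\le\frac2{\beta K}\sum_{i=0}^K\frac1{K+1-qi}\le\frac{2}{\beta K}\int_0^{K+1}\frac{ds}{K+1-qs}=\frac4{q\beta T}\ln\frac1{1-q},$$

where the right side is read as $4/(\beta T)$ when $q=0$.

If $\sigma>0$, part (a) follows from Lemma 2 and Markov's inequality, since $1/\lambda=4\sigma^2/(q\beta T)$. If $\sigma=0$, then $\xi_t=0$, and summing (8) proves both (a) and (b).

For (b) with $\sigma>0$, let $x=\chi(y)$. The right side of (6) is $4L^2/(\beta T)$ times

$$(\ln x+y)/q=(x-1)/q=x.$$

To bound $x$, put $s=\sqrt{2y}$ and $x_0=1+s+s^2/2\le e^s$. Then $x_0-1-\ln x_0\ge y$, so $x\le x_0$.

For (c), the proximal map is nonexpansive and fixes $w_1$, so each $w_t$ and each $v_t$ is bounded. Hence $E\langle\xi_t,v_t\rangle=0$, and it remains to sum (8) and take expectations. □

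The starting point matters little. If $w_1$ is any point at which $r$ has a subgradient $p_1$, the same proof works with $S_1=\|p_1\|$ and $V_1=S_1^2/B_0$. This adds at most $4\|p_1\|^2/((1-q)\beta T^2)$ to each bound.

## 4. A matching lower bound

A *first-order method* chooses $w_1,\dots,w_T\in\Omega$ and an output $w_{T+1}\in\Omega$. Each point is a measurable function of the earlier answers $g_t$ and a random seed. The method may know $\Omega,L,\beta,\sigma,\delta$ and $T$.

We call an accuracy $\varepsilon$ *unattainable at* $(T,\sigma,\delta)$ if there is a Euclidean ball $\Omega$, in some dimension, with the following property. For every first-order method, some problem on $\Omega$ with $r=0$ satisfies Assumption 1 and has

$$P\big(G(w_{T+1})-G^*>\varepsilon\big)>\delta.$$

### 4.1. Optimality result

**Theorem 2.** *Fix $L,\beta>0$ and $c\in(0,1)$.*

*(a) For all large $T$, the accuracy $4cL^2/(\beta T)$ is unattainable for every $\sigma\ge0$ and $\delta<1$.*

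*(b) Fix $y>0$. For all large $T$, and all $\sigma>0$ small enough depending on $T$, the accuracy $4cL^2\chi(y)/(\beta T)$ is unattainable at $\delta=\exp(-yL^2/\sigma^2)$.*

*(c) There are $c_0,\delta_0>0$, depending only on $c$, such that for any fixed $0<\sigma\le c_0L$ and $0<\delta\le\delta_0$, the accuracy $4c\sigma^2\ln(1/\delta)/(\beta T)$ is unattainable for all large $T$.*

Parts (a) and (b) show that $\chi$ cannot be lowered at any point in Theorem 1(b). Their instances have convex losses $f(w,z)=F(w)+\langle z,w\rangle$ and also satisfy the original assumptions of Qu et al. Part (a) and Theorem 1(c) show that the minimax expected error, over all dimensions, is $(4+o(1))L^2/(\beta T)$.

In part (b), $\delta$ is very small compared with $1/T$. Part (c) uses a general unbiased oracle to show that the coefficient $4$ of $\sigma^2\ln(1/\delta)$ remains sharp when $\sigma$ and $\delta$ are small but do not depend on $T$.

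### 4.2. Roadmap of the proof

We construct a function whose subgradient reveals one new direction per query, together with a weak signal about the remaining directions (Lemma 3). If the noise cancels that signal, every method fails (Lemma 4). We then choose the parameters so that this cancellation has probability greater than $\delta$.

The construction takes an integer $N\ge1$ and numbers $\varepsilon>0$, $L_0\ge0$, $a_1,\dots,a_N>0$ and $0\le\alpha_1\le\dots\le\alpha_N\le\beta$. Put

$$D_t=\sum_{j\ge t}a_j^2,\qquad R=\sqrt{D_1},\qquad A=\sum_ja_j,\qquad\Psi(s)=\max\{\beta s/2,\ \varepsilon\}.$$

We require

$$L_0a_t+\alpha_tD_t>\Psi(D_t)\qquad(1\le t\le N).\tag{10}$$

Choose $\theta>0$ so that $(N+1)\theta$ is less than every gap in (10). Then choose $\kappa>0$ with $\kappa(L_0+2\beta A)\le\theta/3$. Neither number depends on the dimension.

Let $\Omega$ be the ball of radius $R$ about the origin of $\mathbb R^d$. For orthonormal vectors $e_1,\dots,e_N$, let $m_t=\sum_{j\ge t}a_je_j$ and $w^*=m_1$. For $1\le t\le N$ define

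$$\begin{aligned}Q_t(w)&=\|w-(w^*-m_t)\|^2-\sum_{j\ge t}\big(|\langle e_j,w\rangle|-\kappa\big)_+^2,\\F_t(w)&=\Psi\big(D_t+Q_t(w)\big)-\langle L_0e_t+\alpha_tm_t,w\rangle+(N+1-t)\theta.\end{aligned}$$

Finally, set $F_0(w)=\frac\beta2\|w-w^*\|^2$ and $F=\max_{0\le t\le N}F_t$.

Splitting each $\Psi$ into its two branches writes $F$ as a maximum of $2N+1$ differentiable pieces. Let $F'(w)$ be the gradient of the first maximal piece in a fixed order. Call $w$ *$k$-blind* if $|\langle e_j,w\rangle|\le\kappa$ for all $j\ge k$.

**Lemma 3.** *(i) $F$ is convex, and $F\ge F_0$ with equality near $w^*$. On $\Omega$, the vector $F'(w)$ is a subgradient of norm at most $L_0+3\beta R$.*

*(ii) If $w\in\Omega$ is $k$-blind with $k\le N$, then $F(w)>\varepsilon$, and*

$$F'(w)=\tfrac12\iota\beta\,\nabla Q_t(w)-L_0e_t-\alpha_tm_t\tag{11}$$

*for some $1\le t\le k$ and $\iota\in\{0,1\}$. We call the index $(t,\iota)$ of the selected piece the label of $w$.*

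*Proof.* (i) The Huber function $H(s)=s^2-(|s|-\kappa)_+^2$ is convex and differentiable, with $0\le H(s)\le2\kappa|s|$ and $|H'(s)|\le2|s|$. If $P_t$ projects onto the orthogonal complement of $e_t,\dots,e_N$, then

$$Q_t(w)=\|P_t(w-w^*)\|^2+\sum_{j\ge t}H(\langle e_j,w\rangle).$$

So $Q_t$ is convex, and $\|\nabla Q_t(w)\|\le2\|w-(w^*-m_t)\|\le4R$ on $\Omega$. This gives convexity of all the pieces and the gradient bound.

Also $Q_t(w^*)\le2\kappa A$. Hence for $t\ge1$,

$$F_t(w^*)\le\Psi(D_t)+\beta\kappa A-L_0a_t-\alpha_tD_t+N\theta<0.$$

By continuity, $F=F_0$ near $w^*$.

(ii) For $t\ge k$, blindness gives $D_t+Q_t(w)=\|w-w^*\|^2+2\langle m_t,w\rangle$ and $|\langle m_t,w\rangle|\le\kappa A$. Since $\Psi$ is $\beta/2$-Lipschitz,

$$\big|F_t(w)-\Psi(\|w-w^*\|^2)-(N+1-t)\theta\big|\le\kappa(L_0+2\beta A)\le\theta/3.$$

Thus $F_k(w)$ strictly exceeds $\varepsilon$, $F_0(w)$, and every $F_t(w)$ with $t>k$. The selected piece therefore belongs to one of $F_1,\dots,F_k$, which gives (11). □

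By part (i), $F$ has minimum value $0$ at $w^*$, has $\nabla F(w^*)=0$, and satisfies the growth condition.

Now take $N=T+1$ and draw the frame $(e_j)$ uniformly at random. Let $Z_1,\dots,Z_T$ be random vectors independent of the frame and the seed. In the *masked run* of a method, the $k$th answer is

$$F'(w_k)+h_k+Z_k.$$

Here $h_k=\alpha_tm_{k+1}$ if $w_k$ is $k$-blind with label $(t,\iota)$, and $h_k=0$ otherwise.

**Lemma 4.** *In the masked run, $\|h_k\|^2\le\alpha_k^2D_k$ for every $k$. For $d>N$,*

$$P\big(F(w_{T+1})>\varepsilon\big)\ge1-\frac{(2N)^TN^2R^2}{\kappa^2(d-N)}.$$

*Proof.* The first claim follows from $\alpha_t\le\alpha_k$ for $t\le k$.

Let $\psi(s)=\operatorname{sign}(s)(|s|-\kappa)_+$. If $w_k$ is $k$-blind with label $(t,\iota)$, then (11) shows that $F'(w_k)+h_k=\Gamma_k^{t,\iota}(w_k)$, where

$$\Gamma_k^{t,\iota}(w)=\iota\beta\Big(w-\sum_{j<t}a_je_j-\sum_{t\le j<k}\psi(\langle e_j,w\rangle)e_j\Big)-L_0e_t-\alpha_t\sum_{t\le j\le k}a_je_j.$$

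This map involves only $e_1,\dots,e_k$.

Fix a sequence of labels $(t_k,\iota_k)$ with $t_k\le k$. There are at most $(2N)^T$ such sequences. Simulate the method, with the same seed, on the answers $\Gamma_k^{t_k,\iota_k}(w_k)+Z_k$. The $k$th simulated point is a function of the seed, the $Z_i$, and $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. By Chebyshev's inequality,

$$P\big(|\langle e_j,w_k\rangle|>\kappa\big)\le\frac{R^2}{\kappa^2(d-N)}.$$

Take a union bound over $j$, $k$ and the label sequences. With the stated probability, the $k$th point of every simulation is $k$-blind for all $k\le N$.

On this event, induction on $k$ shows that the masked run agrees with one of the simulations. Indeed, if they agree up to $w_k$, then $w_k$ is $k$-blind, and appending its label extends the agreement to $w_{k+1}$. The output is therefore $N$-blind, and Lemma 3(ii) applies. □

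*Proof of Theorem 2.* **Parameters for (a) and (b).** Fix $y\ge0$, and let $x=\chi(y)$ and $q=1-1/x$. On $(0,2]$ define

$$b(s)=\begin{cases}1/s,&s\le1,\\ \dfrac1{1-q(s-1)},&s\ge1,\end{cases}\qquad\mathcal D(s)=\int_s^2b(u)^2\,du,\qquad\gamma(s)=\begin{cases}\dfrac{x-1}{\mathcal D(s)},&s\le1,\\ q,&s\ge1.\end{cases}$$

Integration gives $\mathcal D(1)=x$. It also gives $\mathcal D=b+x-1$ on $(0,1]$ and $q\mathcal D=x-b$ on $[1,2]$. Hence $\gamma$ is continuous and nondecreasing with values in $[0,1)$, and

$$\max\{\mathcal D,x\}=b+\gamma\mathcal D.\tag{12}$$

Moreover,

$$\int_0^2\gamma^2\mathcal D\,ds=\int_0^1\frac{(x-1)^2s}{1+(x-1)s}\,ds+q\int_1^2(x-b)\,ds=2(x-1-\ln x)=2y.\tag{13}$$

Choose $0<L_1<L_0<L$ and $s_1\in(0,1)$ with $L_1^2(2-s_1)>2cL^2$. Let $N=T+1$, $\tau=(2-s_1)/N$ and $s_t=s_1+(t-1)\tau$, so that $s_{N+1}=2$. Set

$$D_t=\frac{4L_1^2\tau}{\beta^2}\mathcal D(s_t),\qquad a_t=\sqrt{D_t-D_{t+1}},\qquad\alpha_t=\frac\beta2\gamma(s_t),\qquad\varepsilon=\frac{2L_1^2\tau x}{\beta}.$$

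By (12), $\Psi(D_t)-\alpha_tD_t=2L_1^2\tau b(s_t)/\beta$. Since $b$ is positive and continuous on $[s_1,2]$, we have $a_t=(1+o(1))\,2L_1\tau b(s_t)/\beta$ uniformly in $t$ as $T\to\infty$. Because $L_0>L_1$, condition (10) holds for large $T$.

Put $\nu=(L-L_0)/2$. For large $T$ we also have

$$3\beta R\le\nu,\qquad\varepsilon\ge\frac{4cL^2x}{\beta T},\qquad\sum_{t=1}^N\alpha_t^2D_t\le2L_0^2y.\tag{14}$$

The first inequality holds because $R\to0$, and the second by the choice of $L_1$ and $s_1$. The sum in the third vanishes when $y=0$. Otherwise it is a Riemann sum whose limit is at most $2L_1^2y$, by (13).

**Part (a).** Take $y=0$, $Z_k=0$, and the exact oracle $g=F'$. Assumption 1 holds for every $\sigma\ge0$, by Lemma 3(i) and (14). All $h_k$ vanish, so the masked run is the true run. By Lemma 4, its failure probability exceeds $\delta$ once $d$ is large, uniformly over methods. This probability is an average over frames, so the same holds for some fixed frame.

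**Part (b).** Fix a large $T$. Then fix $d$ so that the bound in Lemma 4 is at least $3/4$. Let $g(w,z)=F'(w)+z$, where $z$ has the law of $Z\sim\mathcal N(0,\sigma^2I)$ conditioned on $\|Z\|\le\nu$. Then $Ez=0$ and $\|g\|\le L$. Also,

$$Ee^{\langle h,z\rangle}=e^{\sigma^2\|h\|^2/2}\,\frac{P(\|Z+\sigma^2h\|\le\nu)}{P(\|Z\|\le\nu)}\le e^{\sigma^2\|h\|^2/2}.$$

The last step is Anderson's inequality (1955): translating a centered ball cannot increase its mass under a centered Gaussian. So Assumption 1 holds.

In the masked run take independent $Z_k\sim\mathcal N(0,\sigma^2I)$. By Lemma 4 and Markov's inequality, the event

$$\mathcal E=\Big\{F(w_{T+1})>\varepsilon,\ \ \max_k\|Z_k\|\le2\sigma\sqrt{dT}\Big\}$$

has probability at least $1/2$. Since $\|h_k\|\le\beta R\le\nu/3$, for small $\sigma$ we have $\|h_k+Z_k\|\le\nu$ on $\mathcal E$.

Condition on the frame and the seed. The masked run is then the true run driven by the noise $z_k=h_k+Z_k$, and $h_k$ is a function of $z_1,\dots,z_{k-1}$. On the ball of radius $\nu$, the true noise density is at least the Gaussian density. So on $\mathcal E$, the ratio of the true density of $(z_1,\dots,z_T)$ to its masked density is at least

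$$\prod_{k=1}^T\exp\Big(-\frac{\|h_k\|^2+2\langle h_k,Z_k\rangle}{2\sigma^2}\Big)\ge\exp\Big(-\frac{L_0^2y}{\sigma^2}-\frac{C}{\sigma}\Big).$$

Here we used (14), and $C=2T\beta R\sqrt{dT}$ does not depend on $\sigma$.

The true failure probability, averaged over frames, is therefore at least $\frac12\exp(-L_0^2y/\sigma^2-C/\sigma)$. Since $L_0<L$, this exceeds $\delta=\exp(-L^2y/\sigma^2)$ for all small $\sigma$, uniformly over methods. Some fixed frame gives the required instance.

**Part (c).** Choose $\zeta\in(0,1)$ with $c(1+\zeta)(1+4\zeta)<1-\zeta$. Fix $d\ge64\cdot36^2/\zeta^3$ and let $c_0=1/(2\sqrt d)$. Apply Lemma 3 with

$$N=1,\quad L_0=0,\quad\varepsilon=\frac{4c\sigma^2\ln(1/\delta)}{\beta T},\quad a_1=R=\sqrt{\frac{2\varepsilon}{\beta}},\quad\alpha_1=\frac{(1+\zeta)\beta}2.$$

The gap in (10) is $\zeta\beta R^2/2$, so we may take $\theta=\zeta\beta R^2/6$ and $\kappa=\zeta R/36$.

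Draw $e_1$ uniformly from the standard basis. A point $w\in\Omega$ has at most $(36/\zeta)^2$ coordinates exceeding $\kappa$ in absolute value. It is therefore $1$-blind with probability at least $1-\zeta/64$. At such a point $Q_1(w)=\|w\|^2$, and $\iota=1$ unless $w=0$, so $F'(w)=\beta w-\alpha_1e_1$. At every point of $\Omega$ we have $\|F'(w)-\beta w\|\le4\beta R$. Hence

$$E_{e_1}\|F'(w)-\beta w\|^2\le\frac{\big((1+\zeta)^2+\zeta\big)\beta^2R^2}{4}\le\frac{(1+4\zeta)\beta\varepsilon}2.\tag{15}$$

Let the oracle return $\beta w+\sigma X$, where $X\in\{-1,1\}^d$ has independent coordinates and mean $(F'(w)-\beta w)/\sigma$. As $T\to\infty$ we have $R\to0$. So for large $T$ this oracle is well defined, and its norm is at most $\beta R+\sigma\sqrt d\le L$. Condition (3) follows from Hoeffding's lemma.

Let $P$ be the joint law of $e_1$ and the run. Let $P_0$ be the corresponding law when all signs are fair. Under $P_0$ the run is independent of $e_1$. By Lemma 3(ii), the event $\mathcal E=\{F(w_{T+1})>\varepsilon\}$ therefore has $P_0(\mathcal E)\ge1-\zeta$.

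The relative entropy of a fair sign with respect to a sign of mean $\mu$ is $-\frac12\ln(1-\mu^2)$. This is at most $(1+\zeta)\mu^2/2$ for small $\mu$. For large $T$, the chain rule and (15) give

$$\mathrm{KL}(P_0\|P)\le(1+\zeta)(1+4\zeta)\frac{T\beta\varepsilon}{4\sigma^2}=c(1+\zeta)(1+4\zeta)\ln\frac1\delta.$$

By data processing,

$$P_0(\mathcal E)\ln\frac1{P(\mathcal E)}\le\mathrm{KL}(P_0\|P)+\ln2.$$

Our choice of $\zeta$ now gives $P(\mathcal E)>\delta$ whenever $\delta$ is below a threshold depending only on $c$. Some fixed $e_1$ gives the required instance. □

## 5. Conclusion

Under assumptions weaker than those of Qu, Xu and Ong, the last iterate of OPG satisfies (1) for every even $T$ and every confidence level. Among bounds of the form $L^2/(\beta T)$ times a function of $\sigma^2\ln(1/\delta)/L^2$, this is the best that any first-order method can achieve.

The step sizes require $\beta$ and the horizon $T$, and the lower bounds use high dimension. For fixed $\delta$ and $\sigma$ comparable to $L$, Theorem 2 shows that (1) has the optimal order, but does not determine the optimal constant. That case, and sharp bounds for regularized dual averaging and OPG-ADMM, are not settled here.
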